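# An Objective Function for the Proportional Veto Core

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional veto core (PVC) protects every coalition in federated learning without any convexity assumption, but it has been reached by eliminating models, not by training them. Chaudhury et al. (2024) asked whether some function of the agents' ranks implies PVC-stability, as the Nash product implies core stability. We settle this question. No function fixed in advance works for three or more agents: with $n$ agents, the best one loses a factor of $\ln n-\ln\ln n+\gamma-1+o(1)$ in veto power, where $\gamma$ is Euler's constant. One weight per agent, determined by a convex program, removes this barrier. Every minimizer of $\sum_i w_i\,\mathsf{rank}_i^{-p}$ then gives every coalition a $1-1/p$ fraction of its proportional veto power, and the max-min version selects from the exact PVC. Both results hold for arbitrary measurable utilities. Finally, we give a federated algorithm that finds suitable weights in logarithmically many aggregation rounds and retains its guarantee during non-convex training.

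## 1. Introduction

In federated learning (FL), agents with different data train one shared model. Most training methods optimize a sum of local terms, since a server can do so by adding up local updates. A fairness notion is therefore easiest to use when it follows from optimizing such a sum.

Core stability is of this kind. For concave utilities, it follows from maximizing the sum of their logarithms, or equivalently their Nash product (Chaudhury et al., 2022). Without concavity, however, core-stable models need not exist. Chaudhury et al. (2024) therefore proposed an ordinal replacement, the *proportional veto core* of Moulin (1981). It requires that no $\alpha$ fraction of the agents unanimously prefer more than a $1-\alpha$ fraction of all models to the chosen one.

Their existence proof and their algorithm let the agents take turns discarding models. They asked whether an objective function, in particular a function of the agents' *ranks*, could imply the same guarantees and lead to better distributed algorithms.

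The difficulty is that a rank describes a single agent. The claim of a coalition depends on whether its members dislike the *same* models, and there are exponentially many coalitions.

**Our approach.** We show that $n$ numbers carry all the necessary information about these overlaps. Give agent $i$ the loss $w_i\,\mathsf{rank}_i(\theta)^{-p}$. Call the weights *balanced* if, on a random model, each agent's expected share of the total loss is $1/n$.

Now consider a minimizer $\theta$ of the total loss. On a model that a coalition clearly prefers to $\theta$, the coalition's loss is much smaller and the total loss is no smaller. The coalition therefore collects almost no share on such models. It must collect its share on the remaining ones, so these must have large measure. This is the veto guarantee.

**Our results.** We prove three main results, with no assumption on the utilities beyond measurability.

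1. *Balanced objectives imply PVC-stability.* For every $p>1$, minimizing the balanced loss gives each coalition a $1-1/p$ fraction of its veto power (Theorem 1). This factor is tight and does not depend on $n$. A balanced max-min objective gives exact stability (Theorem 2).

2. *Without such weights, a logarithmic loss is unavoidable.* Consider all objectives that depend on a model's utilities and on each agent's own utility distribution. These include all functions of the ranks. The best approximation factor among them is
$$\ln n-\ln\ln n+\gamma-1+o(1)$$
(Theorem 3). For large $n$, none of them even guarantees additive error $1/8$.

3. *The objective can be trained.* With $\tilde O(n/\delta^2)$ sampled models and $O(\delta^{-2}\log(n/\delta))$ rounds in which the server only computes sums, the agents obtain a training loss and an initial model. With high probability, every model that does at least as well as the initial one gives every coalition a $1-\delta$ fraction of its veto power (Theorem 4). Global optimization is not needed.

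### 1.1. Related work

Moulin (1981) introduced the PVC for finite elections. Ianovski & Kondratev (2021) compute it using maximum flows. Kizilkaya & Kempe (2023) and Peters (2023) develop its connection to matchings and elimination procedures, and our use of a transport dual builds on that connection. Micha & Kizilkaya (2026) and Aziz et al. (2026) extend the PVC to rankings and committees. Kondratev & Nesterov (2020) measure the veto power of particular voting rules. We know of no earlier result that determines the best guarantee over all functions of the ranks.

For continuous model sets, Alamdari et al. (2024) apply sequential vetoes to policy aggregation. Chooi et al. (2026) achieve additive error $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ samples and sequential veto queries, and prove a nearly matching lower bound. Our guarantee is multiplicative, so it also protects single agents. Deriving it from theirs requires $\varepsilon=\delta/n$, and hence $\tilde O(n^2/\delta^2)$ samples and queries.

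Minimax, power and exponential losses are standard in fair learning (Mohri et al., 2019; Li et al., 2020; 2021). Our lower bound applies to all of them.

We borrow several tools. Balancing is a form of matrix scaling (Sinkhorn, 1964), and its max-min version is the dual of semi-discrete optimal transport (Aurenhammer et al., 1998). Our weight update adapts the proportional allocation dynamics of Agrawal et al. (2018). The harmonic weights and the covering construction in Section 2.4 adapt the analysis of dependent $p$-values by Hommel (1983).

## 2. Theoretical Guarantees

An instance consists of a model set $P$, a probability measure $\mu$ on $P$, and measurable utilities $u_1,\dots,u_n:P\to[0,1]$. For example, $\mu$ may be normalized volume or a distribution over fine-tuned models. Expectations are over $x\sim\mu$ unless indicated otherwise. Define
$$L_i(\theta)=\{x\in P:u_i(x)\le u_i(\theta)\},\qquad r_i(\theta)=\mu(L_i(\theta)),\qquad L_T(\theta)=\bigcup_{i\in T}L_i(\theta).$$
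We call $r_i(\theta)$ the *rank* of $\theta$ for agent $i$. The complement of $L_T(\theta)$ is the set of models that all members of $T$ strictly prefer to $\theta$.

**Definition 1 (Stability).** A *veto function* is a sequence $0=v_0\le v_1\le\dots\le v_n\le1$. A model $\theta$ is *$v$-stable* if $\mu(L_T(\theta))\ge v_{|T|}$ for every $T\subseteq[n]$. We call it

- *PVC-stable* when $v_k=k/n$;
- *$c$-stable*, for a number $c\in(0,1]$, when $v_k=ck/n$;
- *$\varepsilon$-PVC-stable* when $v_k=\max\{k/n-\varepsilon,0\}$.

A $(1-\delta)$-stable model is $\delta$-PVC-stable, and it also gives each agent rank at least $(1-\delta)/n$.

**Remark 1.** Like Alamdari et al. (2024) and Chooi et al. (2026), we require every member of a blocking coalition to gain strictly. Chaudhury et al. (2024) allow some members to be indifferent. This makes no difference when the level sets of the utilities have measure zero.

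The following lemma lets us treat ranks as uniform random variables, even in the presence of ties.

**Lemma 1.** *For almost every $x$ we have $r_i(x)>0$. For every $\theta$ and almost every $x\notin L_i(\theta)$ we have $r_i(x)>r_i(\theta)$. Moreover, every non-increasing $g:(0,1]\to[0,\infty)$ satisfies*
$$\mathbb E\,g(r_i(x))\le\int_0^1g(t)\,dt,\qquad \int_{P\setminus L_i(\theta)}g(r_i(x))\,d\mu(x)\le\int_{r_i(\theta)}^1g(t)\,dt.$$

*Proof.* Let $R$ be the distribution function of $u_i(x)$, so that $r_i=R\circ u_i$, and let $Q(t)=\inf\{a:R(a)\ge t\}$. For $t$ uniform on $(0,1)$, the variable $Q(t)$ has the law of $u_i(x)$. All claims follow from two facts: $R(Q(t))\ge t$, and $Q(t)>a$ if and only if $t>R(a)$. □

### 2.1. Failure of the Nash Product

The most obvious candidate is the product of the ranks. It can leave an agent with an exponentially small rank.

**Example 1.** Let $n=2k+1\ge 5$, let $P=[0,1]$ with the uniform measure, and let $h=2\cdot4^{-k}$. On $[0,1-h]$, let $k$ agents have utility $\theta$, let $k$ agents have utility $1-h-\theta$, and let the last agent have utility $1$. On $(1-h,1]$, the last agent has utility $0$ and all others have utility $1$.

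The product of the ranks is at most $4^{-k}$ on the first interval and equals $h$ on the second. Every maximizer therefore gives the last agent rank $h=2^{2-n}$.

### 2.2. The Balanced Objective

**Definition 2 (Balanced weights).** For $p>1$ and positive weights $w_1,\dots,w_n$, let
$$W(\theta)=\sum_{i=1}^n\frac{w_i}{r_i(\theta)^p}.$$
The weights are *balanced* if $\mathbb E\big[w_ir_i(x)^{-p}/W(x)\big]=1/n$ for every $i$.

Once the weights are fixed, each term of $W$ depends on one agent's utility alone.

**Theorem 1.** *For every instance and every $p>1$, balanced weights exist and are unique up to a common factor. Their logarithms are the minimizers of the convex function*
$$J(y)=\mathbb E\ln\sum_ie^{y_i}r_i(x)^{-p}-\frac1n\sum_iy_i.$$
*With these weights, every model $\theta$ and every coalition $T$ satisfy*
$$\mu(L_T(\theta))\ge\Big(1-\frac1p\Big)\Big(\frac{|T|}n-\mu\{x:W(x)<W(\theta)\}\Big).$$
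*In particular, every minimizer of $W$ is $(1-1/p)$-stable.*

Appendix C shows that the factor $1-1/p$ is tight for every $p$. The proof of the theorem rests on one inequality, which we state for general losses so that we can reuse it in Section 3.

**Lemma 2.** *Let $\nu$ be a probability measure on $P$. Let $\ell_1,\dots,\ell_n:P\to(0,\infty]$ be measurable and finite $\nu$-almost everywhere, and put $W=\sum_i\ell_i$. For a model $\theta$ with $W(\theta)<\infty$, define*
$$\tau_i=\int_{P\setminus L_i(\theta)}\frac{\ell_i(x)}{\ell_i(\theta)}\,d\nu(x).$$
*Then every nonempty coalition $T$ satisfies*
$$\sum_{i\in T}\int\frac{\ell_i}{W}\,d\nu\;\le\;\nu(L_T(\theta))+\nu\{W<W(\theta)\}+\max_{i\in T}\tau_i.$$

*Proof.* The total share $\sum_{i\in T}\ell_i/W$ is at most $1$. Its integral over $L_T(\theta)\cup\{W<W(\theta)\}$ is therefore bounded by the first two terms. For almost every other $x$ and every $i\in T$, we have $x\notin L_i(\theta)$ and
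$$\frac{\ell_i(x)}{W(x)}\le\frac{\ell_i(x)}{W(\theta)}=\frac{\ell_i(\theta)}{W(\theta)}\cdot\frac{\ell_i(x)}{\ell_i(\theta)}.$$
These models contribute at most $\sum_{i\in T}\frac{\ell_i(\theta)}{W(\theta)}\tau_i$. The coefficients in this sum add up to at most $1$. □

The errors $\tau_i$ are averaged, not added. This is why the guarantee does not deteriorate with $n$.

*Proof of Theorem 1.* Lemma 1 gives $0\le\mathbb E\ln r_i^{-p}\le p$. Since $r_i^{-p}\ge1$,
$$\max_iy_i\le\ln\sum_ie^{y_i}r_i^{-p}\le\ln n+\max_iy_i+\sum_i\ln r_i^{-p}.$$
Thus $J$ is finite, and $J(y)\ge\max_iy_i-\frac1n\sum_iy_i$.

Adding a constant to all coordinates leaves $J$ unchanged. On the hyperplane $\sum_iy_i=0$, the function $J$ is coercive, and it is strictly convex because log-sum-exp is. It therefore has a unique minimizer up to adding constants. By dominated convergence, $\partial J/\partial y_i$ is agent $i$'s expected share under the weights $e^{y_1},\dots,e^{y_n}$, minus $1/n$. Hence $y$ minimizes $J$ exactly when these weights are balanced.

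If $W(\theta)=\infty$, the claimed inequality is trivial. Otherwise, apply Lemma 2 with $\nu=\mu$ and $\ell_i=w_ir_i^{-p}$. For $i\in T$, Lemma 1 gives
$$\tau_i\le r_i(\theta)^p\int_{r_i(\theta)}^1t^{-p}\,dt\le\frac{r_i(\theta)}{p-1}\le\frac{\mu(L_T(\theta))}{p-1}.$$
By balance, the left side of Lemma 2 equals $|T|/n$. Therefore
$$\frac{|T|}n\le\frac p{p-1}\,\mu(L_T(\theta))+\mu\{W<W(\theta)\}.\qquad\square$$

### 2.3. An Objective for Exact Stability

As $p$ grows, the largest term dominates $W$. This suggests a max-min objective in which each agent is the worst off on a $1/n$ fraction of the models.

**Theorem 2.** *Let $f_i=\ln r_i$ for all $i$, or let $f_i=u_i$ for all $i$. The concave function*
$$G(\psi)=\mathbb E\min_i\big(f_i(x)-\psi_i\big)+\frac1n\sum_i\psi_i$$
*attains its maximum on $\mathbb R^n$. For any maximizer $\psi$, put $\Phi=\min_i(f_i-\psi_i)$. Then every model $\theta$ and every coalition $T$ satisfy*
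$$\mu(L_T(\theta))\ge\frac{|T|}n-\mu\{x:\Phi(x)>\Phi(\theta)\}.$$
*In particular, every maximizer of $\Phi$ is PVC-stable.*

*Proof.* The functions $f_i$ are integrable by Lemma 1, and they are at most $1$. Thus $G$ is Lipschitz, is unchanged by adding a constant to all coordinates, and satisfies $G(\psi)\le1-\max_i\psi_i+\frac1n\sum_i\psi_i$. It follows that a maximizer exists.

Let $A_T$ be the set of models at which some member of $T$ attains the minimum defining $\Phi$. By dominated convergence, the right derivative of $G$ at $\psi$ in the direction of the indicator vector of $T$ is $|T|/n-\mu(A_T)$. This derivative is at most zero, so $\mu(A_T)\ge|T|/n$.

Take $x\in A_T$ with $\Phi(x)\le\Phi(\theta)$, and let $i\in T$ attain the minimum at $x$. Then
$$f_i(x)-\psi_i=\Phi(x)\le\Phi(\theta)\le f_i(\theta)-\psi_i.$$
If $f_i=u_i$, this means $x\in L_i(\theta)$. If $f_i=\ln r_i$, the same conclusion holds outside a null set, by Lemma 1. Up to a null set, therefore, $A_T\subseteq L_T(\theta)\cup\{\Phi>\Phi(\theta)\}$. □

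With $f_i=\ln r_i$, the rule maximizes a weighted minimum of the ranks. With $f_i=u_i$, it is minimax FL with one offset per agent, and $\Phi$ is concave whenever the utilities are. If $P$ is compact and the utilities are continuous, the ranks are upper semicontinuous, so the optima in Theorems 1 and 2 are attained.

### 2.4. Limits of Objectives without Balancing

Balanced weights depend on the joint distribution of the utilities. We now determine what can be achieved without this information.

**Definition 3 (Marginal objective).** A *marginal objective* scores each model by $F(u_1(\theta),\dots,u_n(\theta))$, where $F$ takes values in a totally ordered set. The function $F$ may depend arbitrarily on $n$ and on the $n$ marginal laws of the utilities under $\mu$. The objective *enforces* $v$ if, in every instance, all its maximizers are $v$-stable.

Every function of the ranks is a marginal objective. We assume no symmetry, monotonicity or continuity. Let $\rho_n$ be the infimum of all $\rho\ge1$ for which some marginal objective enforces $v_k=k/(\rho n)$. Write $H_K=\sum_{j=1}^K1/j$.

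**Theorem 3.** *For every $n\ge2$,*
$$\max_{1\le K\le n/2}\Big[\Big(1-\frac Kn\Big)H_K+\frac Kn\Big]\;\le\;\rho_n\;\le\;\max_{1\le K\le n}\Big[\Big(1-\frac Kn\Big)H_K+\frac{2K}n\Big].\tag{1}$$
*A symmetric, monotone function of the ranks achieves the upper bound. Consequently,*
$$\rho_n=\ln n-\ln\ln n+\gamma-1+o(1).$$
*A marginal objective can enforce exact PVC-stability if and only if $n\le2$. For all sufficiently large $n$, none enforces $\frac18$-PVC-stability.*

The lower bound follows from a condition on arbitrary veto functions. To prove it, we let the objective pick its favorite among a family of poor rank vectors. We then build an instance in which only poor vectors occur and this favorite is blocked.

**Lemma 3.** *If a marginal objective enforces $v$, then for every $1\le K\le n/2$,*
$$v_K+(n-K)\sum_{j=1}^K\frac{v_j-v_{j-1}}j\le1.\tag{2}$$

*Proof.* Suppose that (2) fails for $K$. Choose $\lambda<1$ such that $\lambda$ times its left side still exceeds $1$. For an integer $m$ and $j\le K$, put
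$$d_j=j\Big\lfloor\frac{\lambda m(v_j-v_{j-1})}j\Big\rfloor,\qquad a_0=1,\qquad a_j=a_{j-1}+d_j.$$
Take $m$ so large that $a_j<mv_j$ whenever $v_j>0$, and
$$1+\sum_{j\le K}d_j\Big(1+\frac{n-K}j\Big)\ge m.\tag{3}$$

Divide $P=[0,1)$, with the uniform measure, into $m$ equal cells. We consider instances in which each agent assigns the positions $1,\dots,m$ bijectively to the cells, with position $z$ giving utility $z/m$. All these instances have the same marginals. The objective is therefore one fixed function $F$ of a cell's position vector.

Call $z\in[m]^n$ *low* if, for some $k\le K$ with $v_k>0$, at least $k$ of its coordinates are at most $a_k$. Low vectors exist because $v_K>0$, and decreasing a coordinate keeps a vector low. Let $z^*$ maximize $F$ among the low vectors. Fix $k\le K$ with $v_k>0$ and a set $T$ of $k$ agents such that $z_i^*\le a_k$ for all $i\in T$.

*Step 1: making every cell low.* Choose a set $A$ of $a_k$ cells and a cell $x^*\in A$. Every agent gives position $1$ to $x^*$. Every member of $T$ gives the positions $2,\dots,a_k$ to the other cells of $A$. All cells of $A$ are now low.

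Let $N_j=[n]\setminus T$ for $j\le k$, and let $N_j=[n]$ for $k<j\le K$. Each agent in $N_j$ still has the $d_j$ positions in $(a_{j-1},a_j]$ available, and $|N_j|\ge n-K\ge j$. List the agents of $N_j$ in a fixed order, repeat this list $d_j$ times, and cut the result into consecutive groups of length $j$. This produces $|N_j|d_j/j$ groups, each consisting of $j$ distinct agents.

A group can make a cell low by having each member give it an unused position in $(a_{j-1},a_j]$. Here we use that $d_j>0$ implies $v_j>0$. The total number of groups plus $|A|$ is
$$1+\sum_{j\le k}d_j\Big(1+\frac{n-k}j\Big)+\sum_{k<j\le K}d_j\,\frac nj.$$
Term by term, this is at least the left side of (3). We can therefore assign a separate group to every cell outside $A$. Complete the bijections arbitrarily. Every cell is now low.

*Step 2: planting $z^*$.* Each agent $i$ exchanges its positions $1$ and $z_i^*$. The cell $x^*$ now has the vector $z^*$. No coordinate of any other cell has increased, so every cell is still low. Thus the models in $x^*$ maximize the objective.

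For members of $T$, the exchange takes place within $A$, so their lowest $a_k$ positions still lie in $A$. Every $\theta\in x^*$ therefore has $\mu(L_T(\theta))\le a_k/m<v_k$. This contradicts the assumption that the objective enforces $v$. □

These instances are finite elections with strict rankings. The lower bound thus also holds in Moulin's original setting, where it applies in particular to all positional scoring rules.

*Proof of Theorem 3.* Substituting $v_k=k/(\rho n)$ in (2) gives the lower bound in (1).

*Upper bound.* Let $\rho$ be the right side of (1), and note that $\rho\ge2$. Put $d=1/(\rho n)$ and $v_k=kd$. Write $r_{(1)}(x)\le\dots\le r_{(n)}(x)$ for the sorted ranks, and define
$$F(x)=\min\{k:r_{(k)}(x)<v_k\},$$
with $F(x)=n+1$ if there is no such $k$. This function of the ranks is symmetric and monotone.

Let $\theta$ maximize $F$, put $K=F(\theta)$, and consider a coalition $T$ of size $s\ge1$. If $s<K$, then
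$$\mu(L_T(\theta))\ge\max_{i\in T}r_i(\theta)\ge r_{(s)}(\theta)\ge v_s.$$

Suppose now that $K\le s\le n$. Let $g=1/j$ on $[v_{j-1},v_j)$ for $j\le K$, and let $g=0$ on $[v_K,1]$. Every model $x$ has, for some $k\le K$, at least $k$ ranks below $v_k$. Hence
$$\sum_ig(r_i(x))\ge1\qquad\text{for all }x\in P.\tag{4}$$
If $K=1$, integrating (4) and applying Lemma 1 gives $1\le nd=1/\rho$, which is false. So $K\ge2$.

Integrate (4) over $B=P\setminus L_T(\theta)$. By Lemma 1, each agent outside $T$ contributes at most $dH_K$, and each member $i$ of $T$ contributes at most $\int_{r_i(\theta)}^1g$. The $j$th smallest rank of $\theta$ within $T$ is at least $v_{\min\{j,K-1\}}$. Therefore
$$\frac{\mu(B)+v_s}d\le(n-s)H_K+\sum_{j=1}^{K-1}(H_K-H_j)+\frac{s-K+1}K+s.$$
The sum over $j$ equals $K-H_K$. The right side is affine in $s$ with slope $1-H_{K-1}\le0$, so it is largest at $s=K$. Its value there is
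$$(n-K)H_K+2K-H_{K-1}\le\rho n=1/d.$$
Thus $\mu(B)\le1-v_s$, as required.

*Asymptotics.* For $K=\lceil n/\ln n\rceil$, we have $H_K=\ln n-\ln\ln n+\gamma+o(1)$ and $KH_K/n\to1$. This gives the lower estimate.

The $K$th term of the upper bound is $H_K-(H_K-2)K/n$. For $K\le n/\ln^2n$, it is at most $\ln n-2\ln\ln n+3$, which is below the claimed value for large $n$. For larger $K$, we have $H_K-2\ge b$, where $b=\ln n-2\ln\ln n-2$. Uniformly in these $K$, the term is at most
$$\ln K-\frac{bK}n+\gamma+o(1)\le\ln\frac nb-1+\gamma+o(1).$$
Since $\ln b=\ln\ln n+o(1)$, the two estimates agree.

*Remaining claims.* For $n\ge4$, taking $K=2$ in (1) gives $\rho_n\ge3/2-1/n>1$. Appendix B treats $n\le3$. Finally, let $v_k=\max\{k/n-1/8,0\}$ and $K=\lfloor n/2\rfloor$. The left side of (2) then tends to $3/8+\ln2>1$. □

## 3. `Balance-Fed`: Training a Stable Model

We now turn Theorem 1 into a distributed algorithm. We assume that the server can sample from $\mu$ and that each agent can evaluate its own utility. Given an accuracy $\delta\in(0,1)$ and a failure probability $\beta\in(0,1)$, set
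$$\kappa=\frac\delta6,\qquad p=\frac1\kappa,\qquad M=\Big\lceil\frac n\kappa\Big\rceil,\qquad m=\Big\lceil\frac{3n}{\kappa^2}\ln\frac{2nM}\beta\Big\rceil,\qquad R=\Big\lceil\frac{p\ln m}{\ln(1+\kappa)}\Big\rceil.$$

**Choosing the Local Losses.** The server draws independent models $x_1,\dots,x_m\sim\mu$. Let $\hat\mu$ be their empirical measure, and let $k_i(a)=|\{j:u_i(x_j)\le a\}|$. Agent $i$ chooses a non-increasing function $\varphi_i:[0,1]\to(0,\infty)$ such that

- $\varphi_i(a)=k_i(a)^{-p}$ at each sampled utility $a=u_i(x_j)$;
- $\varphi_i(a)\ge(k_i(a)+1)^{-p}$ whenever $k_i(a)<m$.

The step function $\max\{1,k_i(a)\}^{-p}$ always qualifies. If the agent's sampled utilities are distinct, then so does every positive non-increasing interpolation of the prescribed values, including a smooth one. The training loss is
$$\widehat W(\theta)=\sum_iw_i\,\varphi_i(u_i(\theta)).$$

**Balancing the Weights.** An agent raises its weight whenever its average share of the loss on the sample is too small.

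> **Algorithm 1** `Balance-Fed`
>
> 1. The server broadcasts $x_1,\dots,x_m$. Each agent chooses $\varphi_i$ and sets $w_i=1$.
> 2. Repeat $R$ times:
>    - The server aggregates and broadcasts the sums $\widehat W(x_1),\dots,\widehat W(x_m)$.
>    - Each agent computes $\sigma_i=\frac nm\sum_jw_i\varphi_i(u_i(x_j))/\widehat W(x_j)$.
>    - Each agent with $\sigma_i<1/(1+\kappa)$ multiplies $w_i$ by $1+\kappa$.
> 3. After one more aggregation, the server selects a sample $\theta_0$ that minimizes $\widehat W$.
> 4. The agents train on $\widehat W$, starting from $\theta_0$, and return any model $\theta$ with $\widehat W(\theta)\le\widehat W(\theta_0)$.

**Theorem 4.** *With probability at least $1-\beta$, every model $\theta\in P$ with $\widehat W(\theta)\le\widehat W(\theta_0)$ is $(1-\delta)$-stable with respect to $\mu$. Before training, the algorithm uses $m=O\big(n\delta^{-2}\log\frac{2n}{\delta\beta}\big)$ samples and $O(\delta^{-2}\log m)$ aggregation rounds.*

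The theorem covers models outside the sample, and hence every iterate of any descent method. If the training method is not monotone, one scalar sum checks whether its output qualifies.

The proof uses two lemmas. The first shows that the weights become nearly balanced.

**Lemma 4.** *Under the final weights, $\sigma_i\ge(1+\kappa)^{-2}$ for every agent $i$.*

*Proof.* In one round, each $\widehat W(x_j)$ is multiplied by a factor in $[1,1+\kappa]$. If agent $i$ raises its weight, $\sigma_i$ is therefore multiplied by a factor in $[1,1+\kappa]$. Otherwise it is multiplied by a factor in $[1/(1+\kappa),1]$. Two facts follow by induction.

(a) Once an agent has left its weight unchanged in some round, it has $\sigma_i\ge(1+\kappa)^{-2}$ from then on.

(b) Once an agent has raised its weight, it has $\sigma_i<1$ from then on.

The values $\sigma_i$ average to $1$, so some agent $i_0$ ends with $\sigma_{i_0}\ge1$. By (b), $w_{i_0}=1$. Suppose that an agent $i$ raised its weight in all $R$ rounds. Then $w_i\ge m^p$, so its weighted loss is at least $1$ on every sample, while that of $i_0$ is at most $1$. This gives $\sigma_i\ge\sigma_{i_0}\ge1$, contradicting (b). Hence (a) applies to every agent. □

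The second lemma, proved in Appendix A, transfers guarantees from $\hat\mu$ to $\mu$.

**Lemma 5.** *With probability at least $1-\beta$, all models $\theta\in P$ and all coalitions $T$ satisfy*
$$\mu(L_T(\theta))\ge\min\Big\{\hat\mu(L_T(\theta))-2\kappa\frac{|T|}n,\;(1-\kappa)\frac{|T|}n\Big\}.$$

*Proof of Theorem 4.* Fix $\theta$ with $\widehat W(\theta)\le\widehat W(\theta_0)$ and a nonempty coalition $T$. Put $D=m\,\hat\mu(L_T(\theta))$. We apply Lemma 2 with $\nu=\hat\mu$ and $\ell_i=w_i\,\varphi_i\circ u_i$. By the choice of $\theta_0$, no sample has smaller total loss than $\theta$.

For $i\in T$, let $k=k_i(u_i(\theta))\le D$. If $k=m$, then $\tau_i=0$. Otherwise, order the samples outside $L_i(\theta)$ by increasing utility. Their values of $k_i$ are at least $k+1,k+2,\dots,m$, respectively, so
$$m\tau_i\le(k+1)^p\sum_{l\ge k+1}l^{-p}\le1+\frac{k+1}{p-1}\le1+\frac{D+1}{p-1}.$$
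Lemmas 2 and 4 now give
$$\frac m{(1+\kappa)^2}\cdot\frac{|T|}n\le D+1+\frac{D+1}{p-1}=\frac{D+1}{1-\kappa}.$$
Since $1/m\le\kappa/n$, it follows that
$$\hat\mu(L_T(\theta))\ge(1-\kappa)^3\frac{|T|}n-\frac1m\ge(1-4\kappa)\frac{|T|}n.$$
On the event of Lemma 5, we conclude that $\mu(L_T(\theta))\ge(1-6\kappa)|T|/n=(1-\delta)|T|/n$. The bounds on samples and rounds follow from the definitions of $m$ and $R$. □

## 4. Discussion

The proportional veto core can be reached by optimizing a simple function of the agents' ranks. The objective needs some information about how preferences overlap, and one number per agent is enough.

As with any PVC guarantee, ours are relative to the reference measure $\mu$. They are most informative when $\mu$ is concentrated on competitive models. We have also assumed exact utility evaluations and have not tested the algorithm empirically. The effect of large $p$ on the speed of training deserves study.

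One theoretical question concerns concave utilities, since the instances behind Theorem 3 are not concave. For linear utilities and uniform measure on a polytope, Alamdari et al. (2024) show that some model gives every agent rank at least $1/e$. Maximizing the minimum rank is therefore $1/e$-stable in that setting. We do not know the best factor that a fixed objective can achieve there.

## A. Proof of Lemma 5

For $i\in[n]$ and $l\in[M]$, let $C_{i,l}$ be the union of all sets $\{u_i\le a\}$ of measure at most $l/M$. This union can be written as a countable increasing one, so it is measurable and has measure at most $l/M$.

Let $C$ be a union of $s\ge1$ of the sets $C_{i,l}$, and suppose that $\mu(C)\le s/n$. Bernstein's inequality states that
$$\Pr[\hat\mu(C)\ge\mu(C)+t]\le\exp\Big(-\frac{mt^2}{2\mu(C)+2t/3}\Big).$$
For $t=\kappa s/n$, the right side is at most $\exp(-m\kappa^2s/(3n))\le(\beta/(2nM))^s$. There are at most $(nM)^s$ such unions for each $s$. Except with probability $\sum_{s\ge1}(\beta/2)^s\le\beta$, all of them therefore satisfy $\hat\mu(C)\le\mu(C)+\kappa s/n$.

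Assume this event. Consider $\theta$ and $T$ with $|T|=s$ and $\mu(L_T(\theta))<(1-\kappa)s/n$; otherwise there is nothing to prove. For $i\in T$, put $l_i=\max\{1,\lceil Mr_i(\theta)\rceil\}$. Then $C_{i,l_i}$ contains $L_i(\theta)$ and exceeds it in measure by at most $1/M\le\kappa/n$. Hence $C=\bigcup_{i\in T}C_{i,l_i}$ satisfies
$$\mu(C)\le\mu(L_T(\theta))+\kappa s/n\le s/n.$$
It follows that $\hat\mu(L_T(\theta))\le\hat\mu(C)\le\mu(L_T(\theta))+2\kappa s/n$. □

## B. Theorem 3 for at Most Three Agents

For one agent, maximizing utility enforces PVC-stability.

For two agents, let $\theta$ maximize $\min\{r_1,r_2\}$, with value $t$. Every model has some rank at most $t$, so Lemma 1 gives $1\le2t$. This handles the singleton coalitions. By Lemma 1 again, almost every model outside $L_{\{1,2\}}(\theta)$ would have a larger objective value. These models therefore form a null set.

For three agents, use the instances of Lemma 3 with $m=24$. Now call $z$ *low* if some coordinate is at most $7$, or if $z_i\le12$ and $z_j\le15$ for some $i\ne j$. Let $z^*$ maximize the objective among the low vectors. After renaming the agents, either some coordinate of $z^*$ is at most $7$, or $z_1^*\le12$ and $z_2^*\le15$. Assign positions as follows.

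| Cells | 1 | 2–12 | 13–15 | 16–21 | 22–24 |
|---|---|---|---|---|---|
| Agent 1 | 1 | 2–12 | 16–18 | 19–24 | 13–15 |
| Agent 2 | 1 | 5–15 | 2–4 | 16–21 | 22–24 |
| Agent 3 | 1 | 11–21 | 22–24 | 2–7 | 8–10 |

Every cell is low, and remains low after each agent $i$ exchanges its positions $1$ and $z_i^*$. Any model $\theta$ in cell 1 then maximizes the objective. In the first case, some agent gives $\theta$ rank at most $7/24<1/3$. In the second, $L_{\{1,2\}}(\theta)$ lies within cells 1–15, whose measure is $15/24<2/3$. In both cases $\theta$ is not PVC-stable. □

## C. Tightness of Theorem 1

**Proposition 1.** *For every $p>1$ and every $c\in(1-1/p,1]$, there is an instance in which a minimizer of the balanced objective is not $c$-stable.*

*Proof.* Fix $C>1$ and an integer $N$ so large that $a:=N2^p$ is smaller than $A:=(N/2)^p$. Define $Y:[0,C]\to(0,1]$ by
$$Y(z)=1-z/2\quad(z\le1),\qquad NY(z)^{-p}=A-(A-a)z^{-p}\quad(z\ge1).$$
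This function is continuous and decreasing, with slope bounded away from zero.

For all sufficiently small $h>0$, we have $Ch\le1/N$, and the image of Lebesgue measure on $[0,Ch]$ under $t\mapsto Y(t/h)$ has density at most $1/2$. Subtract this image from Lebesgue measure on $[0,1]$ and normalize. The quantile function $Q_h$ of the resulting distribution satisfies $Q_h(z)\le z+Ch$.

Let $P=[0,1]^2$ with the uniform measure and coordinates $(t,s)$. Agents of type $0$ have utility $t$. Agents of type $j\in[N]$ have utility $Y(t/h)$ if $t\le Ch$, and utility $Q_h\big((s+j/N)\bmod1\big)$ otherwise. Every utility is uniformly distributed, so ranks equal utilities.

Give type $0$ total weight $(A-a)h^p$, and give every other type total weight $1$. Then $W=A$ for $h\le t\le Ch$. For $t>Ch$, some type $j\ge1$ has rank at most $2/N$, so $W\ge A$. On $0<t\le h$, the objective depends continuously on $t$ alone and diverges as $t\to0$. Hence $W$ has a global minimizer $\theta$ with $t\le h$.

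Let $\alpha$ be the expected share of type $0$. Its share is at least $(1-a/A)\min\{1,(h/t)^p\}$ for $0<t\le Ch$, so
$$\alpha\ge h\Big(1-\frac aA\Big)\frac{p-C^{1-p}}{p-1}.$$
By symmetry, each other type has expected share $(1-\alpha)/N$.

By dominated convergence, $\alpha$ is continuous in $h$ and tends to zero with $h$. Since it is positive, we can choose $h$ so that $\alpha$ is rational. For a suitable $n$, take $\alpha n$ agents of type $0$ and $(1-\alpha)n/N$ agents of every other type. Splitting each type's weight equally among its agents gives balanced weights.

The coalition $T$ of all agents of type $0$ satisfies
$$\frac{\mu(L_T(\theta))}{|T|/n}\le\frac h\alpha\le\frac{p-1}{(1-a/A)(p-C^{1-p})}.$$
Since $a/A=4^pN^{1-p}$, the right side tends to $1-1/p$ as $C$ and $N$ grow. □
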